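# Pay-Your-Bid Multi-Item Auctions with Near-Optimal Revenue in Every Local Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based design of non-truthful auctions relies on bidders reaching the equilibrium that the designer has in mind. In multi-item pay-your-bid auctions, however, equilibria need not be unique, gradient methods find only local ones, and known revenue guarantees lose a large constant factor. We study $N\ge2$ independent additive bidders with values in $[0,1]^J$, arbitrarily correlated across the $J$ items. When the priors have densities, we construct a smooth one-shot pay-your-bid auction that has a pure Bayes–Nash equilibrium and earns the optimal Bayesian revenue, up to any $\epsilon>0$, in *every local equilibrium*. It takes one bid per item and uses no fees or side payments. For arbitrary priors, we construct a second auction in which bidders also submit forecasts of polynomial length and receive bonuses totalling at most $\epsilon$. This auction has a unique equilibrium with the same revenue guarantee. Projected gradient ascent with exact interim gradients converges to it from every initialization, at a linear rate that is inverse polynomial in $N$, $J$ and $1/\epsilon$. Both auctions depend on the prior, and we prove their existence without giving an efficient algorithm to find them.

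## 1 Introduction

Automated mechanism design searches for high-revenue auctions in settings where no closed form is available. Most of this work concerns truthful mechanisms (Dütting et al., 2019; Wang et al., 2024). Ho et al. (2026) extend it to pay-your-bid auctions. They treat the seller as the leader of a Stackelberg game and differentiate revenue through the bidders' equilibrium using only gradients. Their convergence theory requires a strongly monotone bidding game. Standard auctions do not satisfy this condition (Bichler et al., 2023), so in their application they track one branch of local equilibria from a warm start. With two bidders and two items they obtain revenue 0.842, against 0.878 for a learned truthful auction.

This leaves three questions about the design problem itself. Does the pay-your-bid rule cost revenue when there are several items? Does it cost more if the seller cannot choose which local equilibrium is played? Can a near-optimal auction have an equilibrium that gradient ascent is guaranteed to find?

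The last two questions are difficult because optimal multi-item auctions rely on Bayesian incentives. A bidder faces the intended menu only when her rivals bid according to the intended distribution. Removing this dependence through dominant strategies loses revenue (Yao, 2017; Yin, 2026). The usual way to eliminate unwanted equilibria is to add transfers, and a pay-your-bid seller has none available.

**Main contributions.** We give three results for $N\ge 2$ independent additive bidders with bounded values. Let OPT denote the optimal revenue over all Bayesian incentive compatible, individually rational mechanisms.

**First**, for atomless priors with almost surely positive values, a smooth pay-your-bid auction earns $\mathrm{OPT}-\epsilon$ in every local equilibrium, pure or mixed (Theorem 5.1). The Stackelberg problem therefore has value OPT under both optimistic and pessimistic equilibrium selection. The proof uses the second-order optimality condition as a switch, by which bidders carry out rejection sampling on one another's bids.

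**Second**, for arbitrary priors, adding forecasts and bonuses of total size $\epsilon$ makes the equilibrium unique. Exact gradient play reaches it from any starting point in polynomially many steps per digit of accuracy (Theorem 6.1). Uniqueness, convergence and the equilibrium bids are unaffected if the seller's prior is wrong.

**Lastly**, for arbitrary priors, the softmax allocation rules of Ho et al. with unrestricted continuous weights reach $\mathrm{OPT}-\epsilon$ in *some* equilibrium (Theorem 4.2). The gap in their experiments is thus not forced by the payment rule or by the softmax form.

## 2 Related Works

**Revenue of Non-truthful Auctions.** The best multi-item guarantee for a first-price format that we know of is due to Daskalakis et al. (2020). The better of simultaneous first-price auctions with reserves and with entry fees is a $\frac{20e-2}{e-1}\approx30.5$ approximation. This assumes independent regular item values and unique single-item equilibria. Their auctions are much simpler than ours. For single-dimensional types, Hartline and Taggart (2016) undo the revelation principle, and they obtain near-optimal winner-pays-bid mechanisms by comparing each bid with others from the same population. Like the quotas of Jackson and Sonnenschein (2007), this controls a distribution of reports by observing many draws from it. Our seller sees one bid vector from each bidder.

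**Full Implementation.** Unwanted equilibria can be removed by enlarged message spaces and transfers (Abreu and Matsushima, 1992; Matsushima, 1993), or by transfers in direct mechanisms (Ollár and Penta, 2017; Whitmeyer, 2026). We borrow three ideas from this literature and its neighbours:

- Bidders can tell the seller about one another's distributions (Caillaud and Robert, 2005).
- Extra coordinates that predict play can stabilize a mechanism (Healy and Mathevet, 2012, under complete information).
- A bid can carry information beyond its size (Deb and Pai, 2017).

Theorem 5.1 has neither extra coordinates nor free transfers. It also covers bidders who optimize only locally, so it cannot rely on profitable deviations to distant messages.

**Gradient Learning in Auctions.** Convergence of gradient methods has been proved under monotonicity assumptions (Heidekrüger et al., 2021) and for single-item first-price auctions (Ahunbay et al., 2026). It has also been proved for symmetric play in a class of pricing games with scalar types (Bichler et al., 2026). We know of no earlier global convergence guarantee for auctions that approach the optimal Bayesian revenue with multi-dimensional types.

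**Transformations of Bayesian Mechanisms.** Our starting point, Theorem 4.1, uses surrogate matching (Hartline et al., 2011; Bei and Huang, 2011) with discounted prices (Daskalakis and Weinberg, 2012) and entropy regularization (Dughmi et al., 2017; Cai et al., 2021). Charging a fraction of the reported value also appears in Daskalakis and Weinberg (2012). We turn that charge into a well-conditioned change of variables between types and bids.

## 3 Pay-Your-Bid Auction Design as a Stackelberg Game

There are $N\ge2$ additive bidders and $J\ge1$ items. Bidder $i$ has a type $t_i\in T=[0,1]^J$, drawn independently from a Borel distribution $F_i$. Bidder indices are taken modulo $N$. Norms are Euclidean unless marked otherwise, and *smooth* means $C^\infty$. A quantity is *polynomial* if it is bounded by a fixed polynomial in $N,J,1/\epsilon$ that does not depend on the prior.

Let $\mathrm{OPT}=\mathrm{OPT}(F)\le J$ be the supremum of expected revenue over direct mechanisms that are Bayesian incentive compatible (BIC) and interim individually rational on sets of types of full measure.

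**Definition 3.1 (Pay-your-bid auction).** Each bidder submits a bid $a_i=(a_i^1,\dots,a_i^J)$ from a box $A=[0,B]^J$. At the profile $\mathbf a$, bidder $i$ receives item $j$ with probability $\rho_{ij}(\mathbf a)\ge0$, where $\sum_i\rho_{ij}\le1$. She pays $a_i^j$ if she receives it, and there are no other payments.

Given the possibly mixed strategies of the others, her interim allocation and utility are
$$\Pi_i(a)=\mathbb E\,\rho_i(a,\mathbf a_{-i}),\qquad U_i(t,a)=\langle t-a,\Pi_i(a)\rangle .$$

**Definition 3.2 (Local equilibrium).** A strategy profile is a *local equilibrium* if, almost surely, each bid $a_i$ is a local maximizer of $U_i(t_i,\cdot)$ on $A$. It is a *Bayes–Nash equilibrium* if the maximizers are global. We write $\mathrm{LNE}(\rho)\supseteq\mathrm{BNE}(\rho)$ for the two sets.

Strategies here are unrestricted, and locality refers to each type's bid. In Ho et al. it refers to the parameters of a bidding network.

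The pessimistic and optimistic values of the seller's problem are
$$\underline V=\sup_\rho\ \inf_{\sigma\in\mathrm{LNE}(\rho)}\mathrm{Rev}(\rho,\sigma),\qquad \overline V=\sup_\rho\ \sup_{\sigma\in\mathrm{BNE}(\rho)}\mathrm{Rev}(\rho,\sigma),$$
where $\rho$ ranges over smooth auctions that have a Bayes–Nash equilibrium. Bidding zero gives nonnegative utility, so the revelation principle yields $\underline V\le\overline V\le\mathrm{OPT}$.

The following assumption is used only in Section 5. Every prior with a density satisfies it.

**Assumption 3.3 (Nondegenerate priors).** Each $F_i$ is atomless and $F_i((0,1]^J)=1$.

## 4 Auctions with One Near-Optimal Equilibrium

We first construct a reference auction. As long as her rivals follow its equilibrium, each type of each bidder faces a well-conditioned problem with a single local maximum.

**Theorem 4.1 (Reference auction).** For every prior and $\epsilon\in(0,1)$ there are a polynomial $K$, a cap $B\in[4,K]$, a smooth pay-your-bid auction $x$ on $A=[0,B]^J$, and bid functions $\beta_i:T\to A$ with the following properties.

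**(a) Shading.** Each $\beta_i$ is injective and $K$-Lipschitz, and $\beta_i(t)$ is $t$ times a scalar in $(0,1)$.

**(b) Positivity.** The interim rule $\pi_i(a):=\mathbb E\,x_i(a,\beta_{-i}(t_{-i}))$ is smooth, and $\pi_{ij}(a)>0$ whenever $a^j>0$.

**(c) Revenue.** $R_0:=\sum_i\mathbb E\langle\beta_i(t_i),\pi_i(\beta_i(t_i))\rangle\ge\mathrm{OPT}-\epsilon$.

**(d) Landscape.** For $t\in T$ and $a\in A$, put
$$v_i(t,a)=\langle t-a,\pi_i(a)\rangle,\qquad G_i(t,a)=v_i(t,\beta_i(t))-v_i(t,a),\qquad d=\|a-\beta_i(t)\|.$$
Then
$$d^2/K\le G_i\le Kd^2,\qquad\|\nabla_aG_i\|\le Kd,\qquad\|\nabla_a^2G_i\|\le K .$$
Moreover, for each $\theta\in[0,\frac12]$ there is $a'\in A$ with
$$\|a'-a\|\le K\theta d,\qquad G_i(t,a')\le G_i(t,a)-\theta d^2/K.\tag{1}$$

**(e) Few statistics.** There are a set $\Gamma$ with $|\Gamma|\le K$ and smooth $K$-Lipschitz maps $\phi_{kj}$ from $A$ to the probability vectors on $\Gamma$ such that
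$$x_{ij}(\mathbf a)=\sum_{g\in\Gamma^{N-1}}\xi_{ij}(a_i,g)\prod_{k\ne i}\phi_{kj}(a_k)[g_k].\tag{2}$$
Each $\xi_{ij}(\cdot,g):A\to[0,1]$ is smooth, $K$-Lipschitz, and at most $K\pi_{ij}$.

By (d), $\beta$ is a Bayes–Nash equilibrium of $x$.

*Proof sketch.* We smooth a near-optimal BIC mechanism until its interim utility $u$ is strongly convex. A type $s$ must pay $\langle s,\nabla u(s)\rangle-u(s)$ for the allocation $\nabla u(s)$. She does so by bidding
$$\Big(1-\frac{u(s)}{\langle s,\nabla u(s)\rangle}\Big)s .$$
Along each ray this is the single-dimensional first-price bid function, which is strictly increasing. The map is therefore invertible, and $G_i$ is a Bregman divergence of $u$ in new coordinates. Appendix A gives the full proof. ∎

Multiplying $\Pi_i$ by a positive constant multiplies $U_i$ by that constant and leaves bidder $i$'s incentives unchanged. We use this feature of the pay-your-bid rule throughout. Its first application is to softmax rules.

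**Theorem 4.2 (Softmax rules suffice).** For every prior and $\epsilon\in(0,1)$ there are continuous functions $H_{ij}:A\to[0,\infty)$ such that the pay-your-bid auction
$$\rho_{ij}(\mathbf a)=\frac{H_{ij}(a_i)}{1+\sum_kH_{kj}(a_k)}$$
has a pure Bayes–Nash equilibrium with revenue at least $\mathrm{OPT}-\epsilon$.

*Proof.* Apply Theorem 4.1 with $\epsilon/2$ and put $c=1-\epsilon/(2J)$. It suffices to make the interim rule against $\beta$ equal to $c\pi_i$.

Fix $j$ and let $P_i=c\pi_{ij}(\beta_i(t_i))$. Start from $f_i^0=0$. Given $W_k^n=f_k^n(P_k)$ and $p\in[0,c]$, let $f_i^{n+1}(p)$ be the unique $w\ge0$ with
$$\mathbb E\,\frac{w}{1+w+\sum_{k\ne i}W_k^n}=p.\tag{3}$$
By induction $f_i^n$ is nondecreasing in $n$. Hence $\mathbb E[W_i^n/(1+\sum_kW_k^n)\mid t_i]\le P_i$.

Let $E_i$ be the event that $W_i^n\to\infty$, which depends only on $t_i$. Multiply the last inequality by $\mathbf 1_{E_i}$, sum over $i$, take expectations and let $n\to\infty$. As in Border (1991), feasibility of $x$ then gives
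$$\Pr\Big[\bigcup_iE_i\Big]\le\sum_i\mathbb E[P_i\mathbf 1_{E_i}]=c\,\mathbb E\sum_i\mathbf 1_{E_i}x_{ij}(\beta(t))\le c\Pr\Big[\bigcup_iE_i\Big].$$
So the limits $W_k$ are finite almost surely.

Let $f_i(p)$ solve (3) with $W_k$ in place of $W_k^n$. This function is continuous and bounds every $f_i^n$. By dominated convergence it is their limit, so $W_k=f_k(P_k)$. Set $H_{ij}(a)=f_i(c\pi_{ij}(a))$. ∎

For any $\zeta>0$, networks can approximate $\log(H_{ij}+\zeta)$ uniformly on $A$. The architecture of Ho et al., made wide enough, therefore has approximate equilibria with arbitrarily small regret and near-optimal revenue.

## 5 Auctions with Only Near-Optimal Equilibria

Section 4 gives no control over other equilibria. If one bidder changes her bid distribution, the others no longer face $\pi_i$. Our main result removes this problem without leaving the pay-your-bid class.

**Theorem 5.1 (Every local equilibrium).** Under Assumption 3.3, for every $\epsilon\in(0,1)$ there is a smooth pay-your-bid auction such that:

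1. it has a pure Bayes–Nash equilibrium;
2. every local equilibrium, pure or mixed, has revenue at least $\mathrm{OPT}-\epsilon$;
3. in every local equilibrium, $\|a_i-\beta_i(t_i)\|\le\epsilon$ almost surely, where $\beta$ is given by Theorem 4.1 with $\epsilon/2$.

In particular, $\underline V=\overline V=\mathrm{OPT}$.

Yin (2026, Theorem 2) shows that for i.i.d. uniform values and $N,J\ge2$, OPT strictly exceeds the supremum of revenue over individually rational dominant-strategy auctions. In the two-item experiment of Ho et al., some pay-your-bid auction therefore beats all such truthful auctions in every one of its local equilibria.

The idea of the proof is as follows. Some bids are *certified*, and a bidder competes only when all her rivals' bids are certified. Otherwise she receives a small multiple of $\pi_i$. Suppose the certified part of each bid distribution is proportional to the intended distribution. Then everyone faces a multiple of $\pi_i$ and bids $\beta_i$, however small the certified part is.

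The seller cannot check this proportionality from a single draw. A rival's expected utility does depend on the whole distribution, however. We make the rival detect any excess and report it through a tiny displacement of her own bid.

### 5.1 Construction

Apply Theorem 4.1 with $\epsilon/2$. We choose, in this order, a small $\eta\in(0,\frac1{2N}]$, a family of cells, a small $\delta>0$ and a large frequency $\omega$.

**Cells.** Let $\mu_i$ be the law of $\beta_i(t_i)$. By (a) and Assumption 3.3, it is atomless and concentrated on $(0,1]^J$. A *cell* $Z$ of bidder $i$ consists of a closed cube $C_Z\subset\operatorname{int}A$ and smooth functions $\psi_Z,\hat\psi_Z:A\to[0,1]$ supported in its interior. We require $\hat\psi_Z=1$ near the support of $\psi_Z$, and $w_Z:=\int\psi_Z\,d\mu_i>0$.

Take a grid through the origin whose hyperplanes are null for every $\mu_i$. Make it so fine that each cube has $\mu_i$-mass at most $\eta/2$, and each $x_{ij}$ varies by at most $\eta$ on any product of cubes. For bidder $i$, discard the cubes of mass zero, set aside one cube of positive mass, and shrink the others slightly. This gives a finite family $\mathcal L_i$ of disjoint *label cells* with
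$$W_i:=\sum_{Z\in\mathcal L_i}w_Z\ge1-\eta .$$
Put $q_Z=w_Z/W_i$ for $Z\in\mathcal L_i$.

For each $Z\in\mathcal L_k$, give bidder $k+1$ a *sensor cell* $Z^\circ$ inside the cube she set aside. These cells can be chosen disjoint because $\mu_{k+1}$ is atomless.

**Competition among cells.** For $\mathbf Z\in\prod_k\mathcal L_k$, define
$$X_{ij}(\mathbf Z)=\Big(\prod_{k\ne i}W_k\Big)\min_{\mathbf a\in\prod_kC_{Z_k}}x_{ij}(\mathbf a),\qquad \bar X_i(Z_i)=\sum_{Z_{-i}}X_i(\mathbf Z)\prod_{k\ne i}q_{Z_k}.$$
For $a\in C_{Z_i}$, the number $\bar X_{ij}(Z_i)$ is a lower Riemann sum for $\pi_{ij}(a)=\int x_{ij}(a,\cdot)\,d\mu_{-i}$. It omits mass at most $(N-1)\eta$, and the oscillation on each product of cubes is at most $\eta$. Thus
$$0\le\pi_{ij}(a)-\bar X_{ij}(Z_i)\le N\eta\qquad(a\in C_{Z_i}).\tag{4}$$
Let
$$Y_i(a,Z_{-i})=\pi_i(a)+\sum_{Z\in\mathcal L_i}\hat\psi_Z(a)\big(X_i(Z,Z_{-i})-\bar X_i(Z)\big).$$
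By (4), $0\le Y_{ij}\le1+N\eta$. Where $\psi_Z(a)>0$, we also have $Y_{ij}\le X_{ij}(Z,Z_{-i})+N\eta$.

**Switches.** Let $\Theta$ be smooth and 1-periodic, with $\Theta''\le1$ everywhere and $\Theta''=1$ outside $[-\frac18,\frac18]+\mathbb Z$. To obtain it, take $\Theta''$ to be one minus a periodic bump of mean one. Let $\Lambda:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 1 on $[-\frac18,\frac18]$ and to 0 on $[\frac38,\frac58]$. For $I\in\mathbb R$ put
$$\Omega(y,I)=I\,\Theta(y)+(1-I)\,\Theta(y-\tfrac12).$$
Then
$$\partial_y^2\Omega(y,I)\ge1\quad\text{if }I\le0\text{ and }\Lambda(y)>0,\ \text{ or if }I\ge1\text{ and }\Lambda(y)<1.\tag{5}$$
Indeed, in the first case $\Theta''(y-\frac12)=1$ and $I\Theta''(y)\ge I$. The second case is symmetric.

The *reading* of a cell is $r_Z(a)=\psi_Z(a)\Lambda(\omega a^1)$. On a label cell it is the degree to which the bid is certified. Every cell also has an *input*, which depends on a rival's bid. For $Z\in\mathcal L_k$ the inputs are
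$$I_Z=\frac{2\,r_{Z^\circ}(a_{k+1})}{w_{Z^\circ}},\qquad I_{Z^\circ}=1-\frac1\delta\Big(r_Z(a_k)-q_Z\sum_{Z'\in\mathcal L_k}r_{Z'}(a_k)\Big).\tag{6}$$

**The auction.** Write $\partial_1$ for the derivative in the bid on item 1. Define $\rho_i$ by
$$(1+2N^2\eta)\,\rho_i(\mathbf a)=\eta\,\pi_i(a_i)+\sum_{Z_{-i}}Y_i(a_i,Z_{-i})\prod_{k\ne i}r_{Z_k}(a_k)+\omega^{-3/2}\,\partial_1\pi_i(a_i)\sum_Z\hat\psi_Z(a_i)\,\Omega(\omega a_i^1,I_Z).\tag{7}$$
The first sum is over label cells of the rivals, and the second is over all cells of bidder $i$. As $\omega$ grows, the last term and its gradient vanish while its curvature becomes large.

**Lemma 5.2 (Feasibility).** For large $\omega$, (7) defines a smooth pay-your-bid auction.

*Proof.* By (b), $\pi_{ij}$ is bounded away from zero on the cells. For large $\omega$, the last term of (7) is therefore at most $\eta\pi_{ij}$ in absolute value. So $\rho_{ij}\ge0$, and the first and last terms sum over bidders to at most $2N\eta\le N^2\eta$.

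It remains to bound the middle terms. Suppose all label readings of some bidder $k$ vanish. Then only bidder $k$ can have a nonzero middle term, and it is at most $1+N\eta$. Otherwise each $a_k$ has $\psi_{Z_k}(a_k)>0$ for exactly one label cell $Z_k$. The middle terms then sum to at most $\sum_iX_{ij}(\mathbf Z)+N^2\eta\le1+N^2\eta$. ∎

### 5.2 Local optimality as a switch

Fix any strategy profile. For a cell $Z$ of bidder $k$, let $c_Z=\mathbb E\,r_Z(a_k)$ and $\bar I_Z=\mathbb E\,I_Z$. Let $\bar c_k=\sum_{Z\in\mathcal L_k}c_Z\le1$. Bids are independent and $\Omega$ is affine in $I$. So, omitting the constant factor $(1+2N^2\eta)^{-1}$,
$$\Pi_i(a)=\lambda_i\pi_i(a)+\sum_{Z\in\mathcal L_i}\hat\psi_Z(a)R_Z+\omega^{-3/2}\,\partial_1\pi_i(a)\sum_Z\hat\psi_Z(a)\,\Omega(\omega a^1,\bar I_Z),\tag{8}$$
where
$$\lambda_i=\eta+\prod_{k\ne i}\bar c_k\in[\eta,2],\qquad R_Z=\sum_{Z_{-i}}\big(X_i(Z,Z_{-i})-\bar X_i(Z)\big)\prod_{k\ne i}c_{Z_k}.$$
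Since $Y_i\ge0$, the first two terms of (8) sum to at least $\eta\pi_i(a)$ in every coordinate.

**Lemma 5.3 (Switch).** Fix the cells and $\delta$. For all large $\omega$, the following holds for every strategy profile, bidder $i$, type $t$, local maximizer $a$ of $U_i(t,\cdot)$, and cell $Z$ of bidder $i$:
$$\bar I_Z\le0\ \Rightarrow\ r_Z(a)=0,\qquad\qquad\bar I_Z\ge1\ \Rightarrow\ r_Z(a)=\psi_Z(a).$$

*Proof.* We may assume $\psi_Z(a)>0$. Then $a$ is interior. Near $a$ we have $\hat\psi_Z=1$, and the other cutoffs vanish. The implicit constants below depend on the cells and on $\delta$, but not on $\omega$, $t$, $a$ or the profile.

The first-order condition is
$$0=\partial_1U_i=\lambda_i\langle t-a,\partial_1\pi_i(a)\rangle-\Pi_{i1}(a)+O(\omega^{-1/2}).$$
Here $\Pi_{i1}(a)\ge\eta\pi_{i1}(a)-O(\omega^{-3/2})$ and $\lambda_i\le2$. For large $\omega$ it follows that
$$\langle t-a,\partial_1\pi_i(a)\rangle\ge\frac\eta4\min_{C_Z}\pi_{i1}>0.\tag{9}$$
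The second-order condition is
$$0\ge\partial_1^2U_i=\omega^{1/2}\,\langle t-a,\partial_1\pi_i(a)\rangle\,\partial_y^2\Omega(\omega a^1,\bar I_Z)+O(1).$$
By (9), this forces $\partial_y^2\Omega(\omega a^1,\bar I_Z)<1$ for large $\omega$. Now (5) gives $\Lambda(\omega a^1)=0$ if $\bar I_Z\le0$, and $\Lambda(\omega a^1)=1$ if $\bar I_Z\ge1$. ∎

Inequality (9) explains the choice of the direction $\partial_1\pi_i$. A locally optimal bidder may overbid, so extra allocation need not be a reward. Her own first-order condition guarantees that she values this particular direction. It therefore takes the place of money.

### 5.3 Proof of Theorem 5.1

Fix a local equilibrium. For $Z\in\mathcal L_k$, define the *excess* $e_Z=c_Z-q_Z\bar c_k$. The excesses of each bidder sum to zero. By (6),
$$\bar I_{Z^\circ}=1-e_Z/\delta,\qquad\bar I_Z=2c_{Z^\circ}/w_{Z^\circ}.$$

*Step 1: certified bids have the intended proportions.* Suppose $e_Z\ge\delta$. Then $\bar I_{Z^\circ}\le0$, so $c_{Z^\circ}=0$ by Lemma 5.3. This gives $\bar I_Z=0$, so $c_Z=0$ by the same lemma. But then $e_Z\le0$, a contradiction.

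Hence every excess is below $\delta$, and $\sum_{Z\in\mathcal L_k}|e_Z|\le2|\mathcal L_k|\delta$. By the definition of $\bar X_i$, the vector $R_Z$ would vanish if each $c_{Z_k}$ were replaced by $q_{Z_k}\bar c_k$. Making these replacements one bidder at a time gives
$$\|R_Z\|_\infty\le2\delta\sum_k|\mathcal L_k|.\tag{10}$$

*Step 2: all bids are close to $\beta$.* By (8) and (10), the function $U_i(t,\cdot)-\lambda_iv_i(t,\cdot)$ is $\zeta$-Lipschitz on $A$, where
$$\zeta=C\delta+C_\delta\,\omega^{-1/2}.$$
Here $C$ does not depend on $\delta$ or $\omega$, and $C_\delta$ does not depend on $\omega$. Neither depends on the equilibrium.

Let $a$ be a local maximizer at distance $d$ from $\beta_i(t)$. For small $\theta>0$, the point $a'$ in (1) satisfies
$$0\ge U_i(t,a')-U_i(t,a)\ge\eta\theta d^2/K-\zeta K\theta d .$$
So $d\le d_0:=K^2\zeta/\eta$. Choose $\delta$ and then $\omega$ so that Lemmas 5.2 and 5.3 apply and the following hold:

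- $d_0\le\epsilon$, which proves part 3;
- moving a bid by at most $d_0$ changes each $\psi_Z$ by at most $\eta w_Z$, and changes $\langle a,\pi_i(a)\rangle$ by at most $\eta$;
- the last two terms of (8) contribute at most $\eta$ in absolute value to $\langle a,\Pi_i(a)\rangle$.

*Step 3: nearly all bids are certified.* Each bidder $k$ has a label cell $Z$ with $e_Z\le0$. For this cell $\bar I_{Z^\circ}\ge1$, so Lemma 5.3 and Step 2 give
$$c_{Z^\circ}=\mathbb E\,\psi_{Z^\circ}(a_{k+1})\ge(1-\eta)w_{Z^\circ}.$$
Thus $\bar I_Z\ge1$, and the same argument gives $c_Z\ge(1-\eta)w_Z$. Since $e_Z\le0$,
$$\bar c_k\ge c_Z/q_Z\ge(1-\eta)W_k\ge1-2\eta .$$
It follows that $\lambda_i\ge1-2N\eta$ for every $i$. By (8) and Step 2, revenue is at least
$$\frac{(1-2N\eta)(R_0-N\eta)-N\eta}{1+2N^2\eta}.$$
This tends to $R_0\ge\mathrm{OPT}-\epsilon/2$ as $\eta\to0$. Choosing $\eta$ small at the outset proves part 2.

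*Step 4: existence.* By (8), utilities depend on the profile only through the finite vector $c=(c_Z)$. The formula is jointly continuous in $(t,a,c)$ for $c$ in the unit cube. So the set $\mathrm{BR}_i(t,c)$ of global best responses is nonempty and compact, and has closed graph. Define
$$\Psi(c)=\prod_i\int\big\{(r_Z(a))_{Z\text{ a cell of }i}:\ a\in\mathrm{BR}_i(t,c)\big\}\,dF_i(t).$$
We use the following result of Aumann (1965). Over an atomless probability space, the integral of a bounded Borel correspondence with nonempty closed values is nonempty, compact and convex. Integration also preserves upper hemicontinuity in a parameter.

Kakutani's theorem therefore gives $c\in\Psi(c)$. A measurable selection of best responses realizing $c$ is a pure Bayes–Nash equilibrium. ∎

## 6 Learning the Equilibrium by Gradient Play

Theorem 5.1 makes the choice of local equilibrium irrelevant, but it does not say that bidders reach one. We obtain convergence by giving the information about rivals its own coordinates.

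In a *pay-your-bid auction with forecasts*, a message $m_i$ consists of a bid and a point in a box. The allocation may depend on all messages, and winners pay their bids. Each bidder also receives a nonnegative bonus. Equilibria are defined as before, with messages in place of bids.

*Gradient play* with step size $\gamma$ is the simultaneous update
$$m_i^{n+1}(t)=\mathrm{Proj}\big(m_i^n(t)+\gamma\,\nabla_mU_i^n(t,m_i^n(t))\big)\qquad(t\in T),$$
where $U_i^n$ is interim utility against the rivals' current strategies. Each bidder uses only the gradient of her own utility.

**Theorem 6.1 (Global convergence).** For every prior $F$ and $\epsilon\in(0,1)$, there are a polynomial $P$ and a smooth pay-your-bid auction with at most $P$ forecast coordinates per bidder and bonuses totalling at most $\epsilon$, such that the following holds. Let the types actually be drawn from any independent prior $F'$ on $T^N$.

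1. Up to null sets there is exactly one local equilibrium $m^*$. It is a pure Bayes–Nash equilibrium, and its bids $\beta_i(t)\le t$ do not depend on $F'$.
2. For every $\gamma\in(0,1/P]$ and all measurable initial strategies, gradient play satisfies
$$\sup_{i,t}\|m_i^n(t)-m_i^*(t)\|\le P\,e^{-\gamma n/P}.$$
3. If each $F_i'$ is within Wasserstein-1 distance $1/P$ of $F_i$, the equilibrium revenue net of bonuses is at least $\mathrm{OPT}(F)-\epsilon$. This includes the case $F'=F$.

### 6.1 Construction

Apply Theorem 4.1 with $\epsilon/2$. Put $\eta=\epsilon/(8NJ)$ and $D=J|\Gamma|$. Stack the statistics as $\phi_k=(\phi_{kj})_j\in\mathbb R^D$, and let $\bar\phi_k=\mathbb E_{F_k}\phi_k(\beta_k(t))$. All other expectations in this section are under $F'$. The deviation of bidder $k$ from her intended bid distribution is
$$\Delta_k=\mathbb E\,\phi_k(a_k)-\bar\phi_k\in[-1,1]^D .$$

A message is $m_i=(a_i,\ell y_i,\ell z_i)$ with $y_i,z_i\in[-1,1]^D$. The scale $\ell>0$ is fixed below. With $\kappa=\eta/(4D)$, bidder $i$'s bonus is
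$$\kappa\Big(4D-\tfrac12\|y_i-\phi_{i-1}(a_{i-1})+\bar\phi_{i-1}\|^2-\tfrac12\|z_i-y_{i+1}\|^2\Big)\in[0,\eta].$$
Thus bidder $k+1$ is paid to estimate $\Delta_k$, and bidder $k$ is paid to repeat that estimate as $z_k$. The repetition lets us keep every bidder's allocation independent of her own forecasts, even when $N=2$.

Let $r=\eta/(4NK\sqrt D)$. Let $\chi:\mathbb R^D\to[0,1]$ be smooth and $(2/r)$-Lipschitz, equal to 1 for $\|z\|\le r$ and to 0 for $\|z\|\ge2r$. The allocation subtracts the reported deviations from the statistics in (2):
$$(1+2N\eta)\,\rho_{ij}=\eta\,\pi_{ij}(a_i)+\sum_g\xi_{ij}(a_i,g)\prod_{k\ne i}\chi(z_k)\big(\phi_{kj}(a_k)-z_{kj}\big)[g_k].\tag{11}$$

This rule is feasible. If all rivals have $\chi(z_k)>0$, then $\|z_{kj}\|_1\le\eta/(2NK)$ for each of them. Subtracting the $z_{kj}$ then changes the product measure in (2) by at most
$$\Big(1+\frac\eta{2NK}\Big)^N-1\le\frac\eta K$$
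in $\ell_1$ norm. Since $\xi_{ij}\le K\pi_{ij}$, the sum in (11) always lies between $-\eta\pi_{ij}$ and $x_{ij}+\eta\pi_{ij}$. So $\rho_{ij}\ge0$ and $\sum_i\rho_{ij}\le1$.

**Lemma 6.2 (Decoupling).** There is a polynomial $M\ge K$, independent of $\ell$, such that each $\phi_k$ is $M$-Lipschitz and the following holds. If $\|z_k-\Delta_k\|\le\mathcal Z$ almost surely for all $k$, then
$$\|\nabla_aU_i(t,m)+\lambda_i\nabla_aG_i(t,a)\|\le M\mathcal Z,\qquad\text{where }\lambda_i=\frac{\eta+\prod_{k\ne i}\chi(\Delta_k)}{1+2N\eta}\in\Big[\frac1M,1\Big].$$
If $\mathcal Z=0$, then $\Pi_i=\lambda_i\pi_i$.

*Proof.* By independence, $\Pi_i$ is given by (11) with the $k$th factor replaced by
$$\nu_k=\mathbb E[\chi(z_k)(\phi_k(a_k)-z_k)].$$
If $z_k=\Delta_k$ almost surely, then $\nu_k=\chi(\Delta_k)\bar\phi_k$. Averaging (2) then gives $\Pi_i=\lambda_i\pi_i$.

In general, the map $z\mapsto\chi(z)(\phi_k(a_k)-z)$ has a polynomial Lipschitz constant, and each of its item blocks has $\ell_1$ norm at most $1+1/N$. Replace the factors one at a time. For each item, the product measure then differs from its value at $z=\Delta$ by at most a polynomial times $\mathcal Z$ in $\ell_1$ norm. Each function $(t^j-a^j)\xi_{ij}(a,g)$ is $(1+BK)$-Lipschitz in $a$, and the bonus does not depend on the bidder's own bid. The gradient bound follows. Finally, $\lambda_i\ge\eta/2$. ∎

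**Lemma 6.3 (One bid step).** Let $\lambda\in[1/M,1]$, $0<\gamma\le1/(2M)$ and $e\in\mathbb R^J$. Put $a^+=\mathrm{Proj}_A\big(a-\gamma(\lambda\nabla_aG_i(t,a)-e)\big)$. Then
$$G_i(t,a^+)\le\Big(1-\frac\gamma{4M^7}\Big)G_i(t,a)+2M\gamma\|e\|^2 .$$

*Proof.* Let $f=\lambda G_i(t,\cdot)$. The point $a^+$ minimizes
$$Q(b)=f(a)+\langle\nabla f(a)-e,\,b-a\rangle+\frac{\|b-a\|^2}{2\gamma}$$
over $b\in A$. The Taylor remainder of $f$ is at most $\|b-a\|^2/(4\gamma)$ in absolute value. Also, $|\langle e,b-a\rangle|\le\gamma\|e\|^2+\|b-a\|^2/(4\gamma)$. Hence, for every $a'\in A$,
$$f(a^+)\le Q(a^+)+\gamma\|e\|^2\le Q(a')+\gamma\|e\|^2\le f(a')+\frac{\|a'-a\|^2}\gamma+2\gamma\|e\|^2 .$$
Take $a'$ from (1) with $\theta=\gamma/(2M^4)$. The right side is then at most $f(a)-\gamma d^2/(4M^6)+2\gamma\|e\|^2$. Divide by $\lambda$ and use $d^2\ge G_i(t,a)/M$. ∎

### 6.2 Proof of Theorem 6.1

*Uniqueness.* Interim utility is a sum of separate functions of $a_i$, $y_i$ and $z_i$. The last two are strictly concave, with maxima at $y_i=\Delta_{i-1}$ and $z_i=\mathbb E\,y_{i+1}$. In a local equilibrium, therefore, $z_k=y_{k+1}=\Delta_k$ almost surely.

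By Lemma 6.2, $\Pi_i=\lambda_i\pi_i$, and then (1) forces $a_i=\beta_i(t_i)$. This determines the deviations, which we call $\Delta_k^*$, and hence the whole profile $m^*$. Conversely, $m^*$ is a Bayes–Nash equilibrium because $G_i\ge0$.

*Revenue.* The maps $\phi_k\circ\beta_k$ and $\langle\beta_k,\pi_k\circ\beta_k\rangle$ have polynomial Lipschitz constants. For a large enough polynomial $P$, the hypothesis of part 3 therefore gives $\|\Delta_k^*\|\le r$. It also ensures that each bidder's term in $R_0$ changes by at most $\eta$ when $F$ is replaced by $F'$. Hence $\lambda_i\ge1-2N\eta$, and net revenue is at least
$$(1-2N\eta)(R_0-N\eta)-N\eta\ge R_0-4NJ\eta\ge\mathrm{OPT}(F)-\epsilon .$$

*Convergence.* Set $\gamma_0=1/(288M^{13})$ and $\ell^2=\kappa\gamma_0$. Let $\gamma\le\gamma_0$ and $\vartheta=\gamma/\gamma_0\le1$. The forecast updates are
$$y_{k+1}^+=(1-\vartheta)y_{k+1}+\vartheta\Delta_k,\qquad z_k^+=(1-\vartheta)z_k+\vartheta\,\mathbb E\,y_{k+1}.$$
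These are convex combinations, so the projection is inactive. The small scale $\ell$ makes the forecasts adjust faster than the bids, although little money depends on them.

With suprema over all bidders and types, define
$$\mathcal G=\sup G_i(t,a_i(t)),\quad\mathcal Y=\sup\|y_{k+1}(t)-\Delta_k\|,\quad\mathcal Z=\sup\|z_k(t)-\Delta_k\|,\quad\mathcal H=2\mathcal Y+\mathcal Z .$$
Lemmas 6.2 and 6.3 give
$$\mathcal G^+\le\Big(1-\frac\gamma{4M^7}\Big)\mathcal G+2M^3\gamma\,\mathcal H^2.\tag{12}$$

By (d) and Lemma 6.2, each bid moves by at most $\gamma(M^{3/2}\sqrt{\mathcal G}+M\mathcal H)$. So each $\Delta_k$ moves by at most $\mathcal S:=M^3\gamma(\sqrt{\mathcal G}+\mathcal H)$. Consequently
$$\mathcal Y^+\le(1-\vartheta)\mathcal Y+\mathcal S,\qquad\mathcal Z^+\le(1-\vartheta)\mathcal Z+\vartheta\mathcal Y+\mathcal S .$$
Since $3M^3\gamma\le\vartheta/4$,
$$\mathcal H^+\le\Big(1-\frac\vartheta2\Big)\mathcal H+3\mathcal S\le\Big(1-\frac\vartheta4\Big)\mathcal H+3M^3\gamma\sqrt{\mathcal G}.$$
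Convexity of the square now yields
$$(\mathcal H^+)^2\le\Big(1-\frac\vartheta4\Big)\mathcal H^2+\frac{36M^6\gamma^2}\vartheta\,\mathcal G=(1-72M^{13}\gamma)\,\mathcal H^2+\frac\gamma{8M^7}\,\mathcal G.\tag{13}$$

Adding (12) and (13) shows that $\mathcal G+\mathcal H^2$ contracts by the factor $1-\gamma/(8M^7)$ at every step. Its initial value is at most $KJB^2+36D$. Every bid is within $\sqrt{M\mathcal G}$ of $\beta_i(t)$. Every $y_{k+1}(t)$ and $z_k(t)$ is within $\mathcal H+M\sqrt{M\mathcal G}$ of $\Delta_k^*$. Since $\ell\le1$, part 2 follows for a suitable polynomial $P\ge1/\gamma_0$. ∎

## 7 Conclusion

For independent additive bidders with bounded values and nondegenerate priors, the pay-your-bid rule costs an arbitrarily small amount of revenue, even in the worst local equilibrium. With forecasts and small bonuses, the same revenue is available under any prior in a unique equilibrium that exact gradient play finds quickly. Neither result assumes that the bidding game is monotone.

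The auction of Theorem 5.1 oscillates rapidly, and we give no polynomial bound on its number of cells or its frequency. Both constructions start from a near-optimal BIC mechanism, and we do not show that hypergradient descent on the mechanism finds them. We leave open whether global convergence is possible without forecasts and bonuses, and whether softmax rules can match the guarantee of Theorem 5.1.

## Appendix A: Proof of Theorem 4.1

The parameters in this appendix are separate from those of Sections 5 and 6. Set
$$\eta=\frac\epsilon{10NJ},\qquad\delta=\frac1{\lceil\eta^{-2}\rceil},\qquad\Gamma=\{0,\delta,\dots,1\},\qquad\tau=\frac{\eta^2}{\log(1+|\Gamma|^J)}.$$
Take a BIC, individually rational mechanism with revenue at least $\mathrm{OPT}-\eta$. Let $x^0$ be its allocation rule, and let $\pi_i^0,p_i^0,u_i^0$ be its interim allocation, payment and utility. We drop the bidder index until A.5.

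For a differentiable function $u$, write $\mathcal P[u](s)=\langle s,\nabla u(s)\rangle-u(s)$. This is nonnegative when $u$ is convex and $u(0)=0$.

### A.1 A smooth menu

Let $m(t)\in\Gamma^J$ be $\pi^0(t)$ rounded down. Let $\mathcal M$ be the set of values with $q(m):=\Pr[m(t)=m]>0$. Restrict attention to a full-measure set of types on which the incentive and participation constraints hold and $m(t)\in\mathcal M$. Put $p(m)=\inf\{p^0(t):m(t)=m\}$. Add an outside option $\varnothing$ with allocation 0 and price 0.

Incentive compatibility, participation and rounding give
$$\langle t,m\rangle-p(m)\le u^0(t)\ \ \text{for all }m\in\mathcal M\cup\{\varnothing\},\qquad\langle t,m(t)\rangle-p(m(t))\ge u^0(t)-J\delta.\tag{14}$$
The first inequality shows that $p(m)$ is finite and that $p(m(t))\ge p^0(t)-J\delta$.

For surcharges $\nu\in\mathbb R_+^{\mathcal M}$, with $\nu_\varnothing=0$, and for $s\in\mathbb R^J$, define
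$$\tilde u(s)=\tau\log\sum_{m\in\mathcal M\cup\{\varnothing\}}\exp\frac{\langle s,m\rangle-(1-\eta)p(m)-\nu_m}\tau\ \ge0 .$$
Choose $\nu$ to minimize the coercive function $\mathbb E\,\tilde u(t)+\sum_mq(m)\nu_m$. Given $s$, let $\tilde m$ be drawn with probability proportional to the summands, so that $\nabla\tilde u(s)=\mathbb E[\tilde m\mid s]$. For $s=t\sim F$, the optimality conditions for $\nu$ read
$$\Pr[\tilde m=m]\le q(m),\quad\text{with equality if }\nu_m>0\qquad(m\in\mathcal M).\tag{15}$$
In particular, $\mathbb E\,\nu_{\tilde m}=\mathbb E\,\nu_{m(t)}=:\bar\nu$.

The entropy of $\tilde m$ given $s$ is at most $\eta^2/\tau$. Therefore
$$\tilde u(s)\le\mathbb E\big[\langle s,\tilde m\rangle-(1-\eta)p(\tilde m)-\nu_{\tilde m}\mid s\big]+\eta^2.\tag{16}$$
Bound $\tilde u(t)$ from below by the term for $m(t)$ and from above by (16). With (14) this gives
$$\mathbb E\,u^0-J\delta+\eta\,\mathbb E\,p(m(t))-\bar\nu\ \le\ \mathbb E\,\tilde u\ \le\ \mathbb E\,u^0+\eta\,\mathbb E\,p(\tilde m)-\bar\nu+\eta^2 .$$
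Hence $\mathbb E\,p(\tilde m)\ge\mathbb E\,p^0-(2J+1)\eta$.

Let $w(s)=\tilde u(s)-\tilde u(0)+\eta\sum_js^j$. This function is convex, $w(0)=0$, and $\nabla w\in[\eta,1+\eta]^J$. By (16), $\mathcal P[w](t)\ge(1-\eta)\mathbb E[p(\tilde m)\mid t]-\eta^2$. Since $\mathbb E\,p^0\le J$,
$$\mathbb E\,\mathcal P[w](t)\ge\mathbb E\,p^0-5J\eta.\tag{17}$$

### A.2 Regularization

By rescaling a fixed function, choose a smooth convex $h$ with $h=0$ on $(-\infty,\eta^2/2]$ and $h'=1$ on $[\eta^2,\infty)$. Then $h\circ w$ is convex, and its first three derivatives are polynomially bounded on $\mathbb R^J$. Fix a polynomial $L$, common to all bidders, with $\nabla^2(h\circ w)\preceq(L-1)I$. Define
$$\alpha=\frac{\eta^4}{600J^3L},\qquad B=4\sqrt{LJ/\alpha},\qquad u(s)=h(w(s))+\frac\alpha2\|s\|^2 .$$
Then $\alpha I\preceq\nabla^2u\preceq LI$. Also, $u(s)=\frac\alpha2\|s\|^2$ for $\|s\|\le r_0:=\eta^2/(4\sqrt J)$.

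Let $t\in T$. If $w(t)\ge\eta^2$, then $h'(w(t))=1$ and $h(w(t))\le w(t)$, so $\mathcal P[u](t)\ge\mathcal P[w](t)$. Otherwise $\|t\|_1<\eta$, so $\mathcal P[w](t)\le2\eta$, while $\mathcal P[u](t)\ge0$. With (17),
$$\mathbb E\,\mathcal P[u](t)\ge\mathbb E\,p^0-7J\eta.\tag{18}$$

### A.3 The bid map

Let $f(s)=1-u(s)/\langle s,\nabla u(s)\rangle$. It equals $\frac12$ near the origin, so it extends smoothly to $\mathbb R^J$. Put $b(s)=f(s)s$.

Both $u$ and $\mathcal P[u]$ are at least $\frac\alpha2\|s\|^2$, and $\alpha\|s\|^2\le\langle s,\nabla u\rangle\le L\|s\|^2$. For $s\neq0$, direct differentiation then gives
$$\frac\alpha{2L}\le f<1,\qquad f+\langle s,\nabla f\rangle=\frac{u\cdot s^\top\nabla^2u\,s}{\langle s,\nabla u\rangle^2}\ge\frac{\alpha^2}{2L^2}.$$
So $b$ maps each ray from the origin increasingly onto itself. Its Jacobian $fI+s\nabla f^\top$ has inverse
$$\frac1f\Big(I-\frac{s\nabla f^\top}{f+\langle s,\nabla f\rangle}\Big).$$
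Thus $b$ is a diffeomorphism of $\mathbb R^J$ that maps the nonnegative orthant onto itself.

If $\|s\|\ge\eta/\alpha$, then
$$f(s)\ge\frac{\alpha\|s\|/2}{2\sqrt J+\alpha\|s\|}\ge\frac\eta{6\sqrt J},\qquad\text{so}\qquad\|b(s)\|\ge\frac{\eta^2}{6\sqrt J\,\alpha}>\sqrt J\,B .$$
Hence for every $a\in A=[0,B]^J$, the point $s=b^{-1}(a)$ satisfies
$$s\ge0,\qquad\alpha\|s\|\le\eta.\tag{19}$$

Outside the ball of radius $r_0$, the denominator of $f$ is at least $\alpha r_0^2$. So the first two derivatives of $b$ are polynomially bounded on the ball of radius $\eta/\alpha$. By the formula for the inverse Jacobian, the same holds for $b^{-1}$ on $A$. Both sets are convex, so both maps have polynomial Lipschitz constants. Taking $\beta=b|_T$ proves (a).

Put $c=1/(1+2N\eta)$ and define $\pi(a)=c\nabla u(b^{-1}(a))$. We show in A.5 that this is the interim rule of an auction. Property (b) holds because $\pi_j(a)\ge c\alpha s^j$.

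By construction, $\langle b(s),\nabla u(s)\rangle=\mathcal P[u](s)$. So (18) gives
$$R_0\ge c(\mathrm{OPT}-\eta-7NJ\eta)\ge\mathrm{OPT}-10NJ\eta=\mathrm{OPT}-\epsilon,$$
which is (c).

### A.4 The landscape

With $s=b^{-1}(a)$, the same identity gives
$$G(t,a)=c\big(u(t)-u(s)-\langle\nabla u(s),t-s\rangle\big),\qquad\nabla_sG=c\,\nabla^2u(s)(s-t).$$
The distances $\|t-s\|$ and $d=\|a-\beta(t)\|$ are within polynomial factors of each other. The bounds on $G$, $\nabla_aG$ and $\nabla_a^2G$ in (d) follow from the chain rule and A.3.

For (1) we take $a'=b(s_\theta)$ along one of two paths, with $\theta\in[0,\frac12]$. Write $\|\cdot\|_H$ for the norm defined by $H=\nabla^2u(s_\theta)$.

*Case $\|s\|\le B$.* Let $s_\theta=s+\theta(t-s)$. This point is nonnegative and has norm at most $B$, so $b(s_\theta)\in A$. Along the path,
$$\frac{dG}{d\theta}=-c(1-\theta)\|t-s\|_H^2\le-\frac{c\alpha}2\|t-s\|^2 .$$

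*Case $\|s\|>B$.* Let $s_\theta=(1-\theta)s$. Then $b(s_\theta)$ lies on the segment from 0 to $a$, which is contained in $A$. We have $\|t\|_H\le\sqrt{LJ}=\sqrt\alpha\,B/4\le\|s\|_H/4$. Hence
$$\frac{dG}{d\theta}=-c\,s^\top H\big((1-\theta)s-t\big)\le-\frac c4\|s\|_H^2\le-\frac{c\alpha}4\|s\|^2 .$$
Here $\|t\|\le\|s\|/4$, so $\|s\|$ and $\|t-s\|$ are within a factor of two.

In both cases $\|s_\theta-s\|\le2\theta\|t-s\|$. Integrating in $\theta$ and using the Lipschitz bounds of A.3 proves (1).

### A.5 The allocation rule

By (15), the unconditional law of $\tilde m_i$ can be generated as follows. Draw $t_i'\sim F_i$. Keep $m=m_i(t_i')$ with probability $\Pr[\tilde m_i=m]/q_i(m)$, and otherwise choose $\varnothing$. Do this independently across bidders. Under this coupling, $\tilde m_i^j\le\pi_{ij}^0(t_i')$.

For $g\in\Gamma^N$, define
$$X_{ij}(g)=\mathbb E\Big[x_{ij}^0(t')\,\frac{\tilde m_i^j}{\pi_{ij}^0(t_i')}\ \Big|\ \tilde m_k^j=g_k\text{ for all }k\Big].$$
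Here $0/0=0$, and $X_{ij}(g)=0$ if the conditioning event is null. Then $\sum_iX_{ij}\le1$. For every $g_i$ in the support of $\tilde m_i^j$, the tower property gives
$$\mathbb E\,X_{ij}(g_i,\tilde m_{-i}^j)=g_i.\tag{20}$$

Let $\phi_{ij}(a)$ be the law of $\tilde m_i^j$ under the softmax draw at $s=b_i^{-1}(a)$. All softmax weights are positive, so its support does not depend on $a$. Define
$$\xi_{ij}(a,g_{-i})=c\Big[h'(w_i(s))\Big(\eta+\sum_{g_i}\phi_{ij}(a)[g_i]\,X_{ij}(g_i,g_{-i})\Big)+\alpha s^j\Big],$$
and define $x$ by (2). By (19), $0\le\xi_{ij}\le1$ and $\sum_ix_{ij}\le c(1+2N\eta)=1$. So $x$ is a smooth pay-your-bid auction.

When the rivals bid $\beta_{-i}$, the mean of $\phi_{kj}$ is the unconditional law of $\tilde m_k^j$. By (20), the interim allocation at any $a\in A$ is therefore
$$c\big[h'(w_i(s))\big(\eta+\mathbb E[\tilde m_i^j\mid s]\big)+\alpha s^j\big]=c\,\partial_ju_i(s)=\pi_{ij}(a),$$
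as claimed in A.3.

Comparing this expression with the definition of $\xi_{ij}$ gives $\xi_{ij}\le(1+1/\eta)\pi_{ij}$. The maps $\phi_{ij}$ and $\xi_{ij}(\cdot,g)$ have polynomial Lipschitz constants, by the derivative bounds on the softmax, on $h'\circ w_i$ and on $b_i^{-1}$. This proves (e). Taking $K$ to be the largest of the polynomial bounds above completes the proof. ∎
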